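# Exact sample complexity in the Weibull tail model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the estimation of the Weibull tail index when the slowly varying part of the quantile function is only known to obey an envelope $b$. Mercadier and Soulier showed that the minimax absolute error is asymptotically at least $b(\log n)$, and that kernel estimators reach this accuracy if $b$ decays slowly enough. For smooth envelopes and every $L^p$ loss, we expand the minimax risk far enough to obtain an asymptotic equivalent of the sample size needed for a given accuracy. For the absolute error, the expansion involves a universal constant defined by a Gaussian variational problem. It is attained by a nonlinear estimator, and kernel estimators need more observations by an unbounded factor. We also find the second order cost of not knowing $b$.

**Keywords:** Weibull tail index; Higher order minimax risk; Sample complexity; Kernel-type estimators; Adaptation.

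**MSC2020 Subject Classification:** primary 62G32; 62C20; secondary 62G20.

## 1 Introduction

A positive random variable $X$ has a Weibull-type tail with index $\theta>0$ if it is distributed as $E^\theta\ell(E)$, where $E$ is standard exponential and $\ell$ is slowly varying. We take $\ell(x)=\exp\int_1^x\eta(s)\,ds/s$, so that
$$\log X=\int_1^E a(s)\,\frac{ds}{s},\qquad a=\theta+\eta. \tag{1}$$
The problem is to estimate $\theta$ from $n$ independent copies of $X$, knowing only that $|\eta|\le b$ for a function $b$ decreasing to zero.

Most work on $\theta$ gives limit laws of particular estimators at a fixed distribution; see Gardes and Girard [2006], Diebolt et al. [2008] and Henriques-Rodrigues et al. [2023]. Beirlant et al. [2006] derived local semiparametric lower bounds. The sharpest minimax result that we know of is due to Mercadier and Soulier [2011], and parallels that of Drees [1998] for Pareto-type tails. They prove the lower bound $(1+o(1))b(\log n)$ for the mean absolute error. They match it in probability by a kernel estimator, under a condition that restricts the decay of $b$.

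At logarithmic rates, such a result says little about efficiency. If $b(s)=s^{-\rho}$, an estimator that discards all but $n/\log n$ observations can still attain the bound. Only the logarithm of the sample size $N(r)$ needed for a mean absolute error $r$ is identified. We identify $N(r)$ itself:
$$N(r)\sim e^{\kappa}\,\theta_2^2\,r^{-2}\exp\{b^{-1}(r)\}.$$
Here $\theta_2$ is the upper end of the range of $\theta$, and $\kappa$ is a universal constant. We characterize $\kappa$ exactly and show that $0.42<e^\kappa<1.71$, but we have no closed form for it. For $L^p$ losses with $p>1$, the order of $N(r)$ is different and the constant is explicit. The results also cover envelopes for which $b(\log n)$ is not the correct rate.

Section 2 states the lower bound. Section 3 gives estimators that attain it, and shows that kernel estimators cannot do so for the absolute error. Section 4 treats an unknown envelope. The proofs are in Section 5.

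## 2 Lower bound

Fix $0<\theta_1<\theta_2$ and a positive nonincreasing function $b$ on $[1,\infty)$ that tends to zero. Let $\mathcal P(b)$ be the set of pairs $(\theta,\eta)$ such that $\theta\in(\theta_1,\theta_2)$, $\eta$ is locally integrable on $(0,\infty)$, $\theta+\eta\ge0$, and $|\eta|\le b$ on $[1,\infty)$. This is the model of Mercadier and Soulier [2011], with monotonicity of $x^\theta\ell(x)$ required for the true $\theta$, so that $\eta$ may take both signs as it does in their proof. For $p\ge1$ set
$$R_{n,p}(\hat\theta)=\sup_{\mathcal P(b)}\big(\mathbb E_{\theta,\eta}|\hat\theta-\theta|^p\big)^{1/p},\qquad R_{n,p}=\inf_{\hat\theta}R_{n,p}(\hat\theta).$$

We use the following conditions. Note that (A1) implies (A0).

- **(A0)** $b(s+1)/b(s)\to1$.
- **(A1)** For large $s$, $b$ is $C^1$, and $\varepsilon(s)=-b'(s)/b(s)$ is positive, regularly varying and tends to zero.
- **(A2)** $b(s)^2\log s\to0$.

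Define
$$s_n=\sup\{s\ge1: ne^{-s}b(s)^2\ge\theta_2^2\},\qquad \delta=\delta_n=b(s_n),\qquad \varepsilon_n=\varepsilon(s_n).$$

We now define $\kappa$. Let $W$ be Gaussian white noise on $L^2(0,\infty)$, whose norm is written $\|\cdot\|$. Let $\mathbb E_f$ denote expectation under the density $\exp\{W(f)-\|f\|^2/2\}$. Call $(M,f)\in[-1,1]\times L^2$ *admissible* if $|M+f|\le1$ almost everywhere. Call a bounded functional $\psi$ of $W$ *feasible* if
$$\mathbb E_f|M+\psi|\le1\quad\text{for all admissible }(M,f). \tag{2}$$
The *kernel* of $\psi$ is the function $K_\psi\in L^2$ such that $\mathbb E[\psi W(h)]=\langle K_\psi,h\rangle$ for all $h$. It is nonnegative when $\psi$ is feasible (Lemma 5.3). Set
$$\kappa=\inf\Big\{\int_0^\infty K_\psi(\tau)\log\tau\,d\tau:\ \psi\text{ feasible},\ \int_0^\infty K_\psi=1\Big\},$$
$$c_{n,1}=\kappa,\qquad c_{n,p}=\log\frac{p-1}{\varepsilon_n}-1\quad(p>1).$$

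**Theorem 2.1.** *Let $p\ge1$.*

*(i) Under (A0), $R_{n,p}\ge(1+o(1))\,b(s_n)$.*

*(ii) Under (A1), $R_{n,p}\ge b(s_n-c_{n,p}+o(1))$.*

**Proposition 2.2.** $\log\pi-2<\kappa\le\log(4\pi)-2$.

## 3 Efficient estimates of the Weibull tail index

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics and $D_i=\log X_{n-i+1,n}-\log X_{n-i,n}$. Let $e_i$ be the expectation of $D_i$ for a standard exponential sample. Write $C_c$ for the continuous functions with compact support in $(0,\infty)$. For $g\in C_c$ and real $k>0$, define
$$S_k(g)=\sum_{i=1}^{n-1}w_iD_i,\qquad w_i=\frac1{e_i}\int_{(i-1)/k}^{i/k}g .$$
This is a kernel statistic in the manner of Csörgő et al. [1985], normalized to have mean exactly $\theta\int g$ when $\eta=0$. Let $\bar S_k(g)$ be its projection on $[\theta_1,\theta_2]$.

For $p>1$ we use $\bar S_k(g)$, with $k=(p-1)\theta_2^2/(\delta^2\varepsilon_n)$ and a probability density $g$ close to $\log_+(1/\tau)$.

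For $p=1$ we use two stages. From the first $\lceil n\varepsilon_n\rceil$ observations, compute a pilot $m=\bar S_{k_0}(g_0)$, where $k_0=(\delta\varepsilon_n)^{-2}$ and $g_0\in C_c$ is a density. From the other observations, with $k=m^2/\delta^2$, compute
$$\hat\theta_n=m+\delta\,\Phi_n(Z_1,\dots,Z_{d+2}),\qquad Z_j=\frac{S_k(g_j)-m\int g_j}{\delta}. \tag{3}$$
The kernels $g_j$ and the function $\Phi_n$, which depends on $m$, are built in Section 5.3 from a near minimizer in the definition of $\kappa$. The pilot has little noise but too much bias. The correction removes the excess bias while staying smaller than $\delta$, so it does not change the sign of the error at the least favourable distributions.

**Theorem 3.1.** *Let $p\ge1$.*

*(i) Under (A0), $R_{n,p}\le(1+o(1))\,b(s_n)$.*

*(ii) Under (A1), together with (A2) if $p=1$, $R_{n,p}\le b(s_n-c_{n,p}+o(1))$.*

Under the assumptions of (ii), the two theorems give our main result:
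$$R_{n,p}=b\big(s_n-c_{n,p}+o(1)\big),\quad\text{in particular}\quad R_{n,1}=b(s_n)+(\kappa+o(1))\,|b'(s_n)|. \tag{4}$$

**Corollary 3.2.** *Under the same assumptions, let $N_p(r)=\min\{n:R_{n,p}\le r\}$ and $s=b^{-1}(r)$. As $r\to0$,*
$$N_1(r)\sim\frac{e^\kappa\theta_2^2\,e^{s}}{r^2},\qquad N_p(r)\sim\frac{(p-1)\,\theta_2^2\,e^{s-1}}{r\,|b'(s)|}\quad(p>1).$$

The estimators of Mercadier and Soulier [2011] are
$$\hat\theta_n^{\rm ker}=\sum_{i\le k}\frac ikK_0\Big(\frac ik\Big)D_i\Big/\int_0^1\frac{K_0(v)\,dv}{\log(n/(kv))},$$
where $K_0\not\equiv0$ is bounded, nonnegative, nonincreasing, right continuous and supported in $[0,1]$.

**Proposition 3.3.** *Assume (A1) and (A2). For every such $K_0$ and every sequence $k\to\infty$ with $k/n\to0$,*
$$\{R_{n,1}(\hat\theta_n^{\rm ker})-R_{n,1}\}/|b'(s_n)|\to\infty .$$
*Hence, for each fixed $A\ge1$, $R_{n,1}(\hat\theta_n^{\rm ker})>R_{\lfloor n/A\rfloor,1}$ for large $n$.*

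*Remark 1.* Condition (4) of Mercadier and Soulier [2011], under which they obtain their upper bound, implies (A0). Under (A0) alone, parts (i) give $R_{n,p}\sim b(s_n)$. Their bound is then sharp if and only if $b(s_n)\sim b(\log n)$.

In the examples, $L=\log n$.

*Example 1.* If $b(s)=s^{-\rho}$ with $\rho>0$, then
$$R_{n,1}=L^{-\rho}\Big[1+\frac\rho L\big\{2\rho\log L+2\log\theta_2+\kappa+o(1)\big\}\Big],$$
$$R_{n,p}=L^{-\rho}\Big[1+\frac\rho L\Big\{(2\rho+1)\log L+\log\frac{(p-1)\theta_2^2}{e\rho}+o(1)\Big\}\Big]\quad(p>1).$$

*Example 2.* The other two envelopes considered by Mercadier and Soulier, $1/\log s$ and $Cs^{-1}\log s$ for large $s$, also satisfy (A1) and (A2). For the former,
$$R_{n,1}=\frac1{\log L}+\frac{2\log\log L+2\log\theta_2+\kappa+o(1)}{L\log^2L}.$$

*Example 3.* If $b(s)=\exp(-s^\alpha)$ with $0<\alpha<1$, then (4) holds and $L^\alpha-s_n^\alpha\sim2\alpha L^{2\alpha-1}$. So $R_{n,p}/b(\log n)$ tends to $1$, $e$ or $\infty$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$.

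## 4 Data driven choice of the threshold

The preceding estimators depend on $b$. For Pareto-type tails, Lepski-type rules were studied by Drees and Kaufmann [1998], Carpentier and Kim [2015] and Boucheron and Thomas [2015]; the last two papers show that adaptation slows the rate. Mercadier and Soulier [2011] analyse such a rule for a fixed regularly varying $\eta$. We obtain a uniform result, in which the cost appears in the second term. Our rule is a variant of the intersection of confidence intervals of Goldenshluger and Nemirovski [1997].

Put $r_n=\log\log n$ and $l_k=\log(n/k)$. For each power of two $k\in[r_n^3,\sqrt n]$, let
$$T_k=\frac{\log X_{n-k+1,n}-\log X_{n-2k+1,n}}{\log(l_k/l_{2k})},\qquad I_k=\Big[T_k\Big(1-\frac{3r_n}{\sqrt k}\Big),\,T_k\Big(1+\frac{3r_n}{\sqrt k}\Big)\Big].$$
Starting from $0$, project successively on the intervals $I_k$ in decreasing order of $k$, and finally on $[\theta_1,\theta_2]$. Call the result $\hat\theta_n^{\rm ad}$.

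**Theorem 4.1.** *Let $p\ge1$, and let $b$ satisfy (A1) with $s\varepsilon(s)$ bounded. Then*
$$R_{n,p}(\hat\theta_n^{\rm ad})\le b\big(s_n-(2+o(1))\log\log n\big).$$
*Conversely, suppose that for every $\rho>0$ an estimator $\hat\theta_n$ has mean absolute error $O(\log^{-\rho}n)$ uniformly over the class with envelope $s^{-\rho}$. Then $R_{n,p}(\hat\theta_n)\ge b(s_n-(2+o(1))\log\log n)$.*

In Example 1, the coefficient of $\log L$ inside the braces is thus $2\rho$ for $p=1$, $2\rho+1$ for $p>1$, and $2\rho+2$ for every $p$ when $\rho$ is unknown.

## 5 Proofs

White noise limits of tail experiments were used by Drees [2001]. For $p>1$ we match a hardest pair of hypotheses with a linear estimator, an idea taken from Donoho [1994]. For $p=1$ the same pairs give only the value $\log\pi-2$, and the constraints (2) must be used as well.

The letters $c,C$ denote positive constants unless otherwise specified, and $\int g\log$ means $\int g(\tau)\log\tau\,d\tau$. Under (A0), $\log b(s)=o(s)$, so $s_n\sim\log n$ and $ne^{-s_n}\delta^2\to\theta_2^2$. Under (A1) the last relation is eventually an equality.

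Under (A1), regular variation gives $\log(1/\varepsilon_n)=O(\log\log n)$. It also gives $\varepsilon(s)\sim\varepsilon_n$ if $s\sim\log n$, and $\varepsilon(s)\le C\varepsilon_n$ on $[\frac12\log n,5\log n]$. Hence, for $t=s_n+O(\log(1/\varepsilon_n))$ and locally uniformly in $x$,
$$b(t)=\delta\{1+O(\varepsilon_n\log(1/\varepsilon_n))\},\qquad b(t-x)=b(t)\{1+\varepsilon_n(x+o(1))\}. \tag{5}$$

We begin with three lemmas.

**Lemma 5.1.** *Let $k\to\infty$, $t=\log(n/k)\to\infty$ and $g\in C_c$. Then*
$$S_k(g)=\int a(t-\log\tau)\,\hat g(\tau)\,d\tau,$$
*where the random function $\hat g$ does not depend on $(\theta,\eta)$, and is nonnegative if $g$ is. Moreover:*

*(i) The variables $B_n(g)=\sqrt k(\int\hat g-\int g)$ are centered and bounded in every $L^q$. They converge in law to $W(g)$, jointly for finitely many $g$.*

*(ii) Let $\zeta>0$, and let $J\subset(0,\infty)$ be a compact interval whose interior contains the support of $g$. For large $n$, with probability at least $1-Ce^{-ck}$, $\hat g$ vanishes outside $J$ and $\sup|\hat g-g|\le\zeta$.*

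*Proof.* Let $E_{(1)}>\dots>E_{(n)}$ be the ordered exponential variables in (1), and let $N(s)$ count those above $s$. With $w_0=w_n=0$ we have $S_k(g)=\int a(s)w_{N(s)}\,ds/s$. So we take $\hat g(\tau)=w_{N(s)}/(s\tau)$ when $s=t-\log\tau>0$, and $\hat g(\tau)=0$ otherwise.

By Rényi's representation, $E_{(i)}=\sum_{j=i}^n\xi_j/j$ with independent standard exponential $\xi_j$. For $i\le n/3$ this gives $\|E_{(i)}-l_i\|_q\le C_qi^{-1/2}$. By concavity of the logarithm, $\mathbb Ee^{-\lambda E_{(i)}}\le(1+\lambda/i)^{-il_i}$, and $il_i\ge\log n$. Integrating against $\lambda^{q-1}d\lambda$ gives $\|1/E_{(i)}\|_q\le C_q/l_i$ for large $n$.

The variable $\Delta_i=il_i\log(E_{(i)}/E_{(i+1)})$ lies between $\xi_il_i/E_{(i)}$ and $\xi_il_i/E_{(i+1)}$. Hölder's inequality yields
$$\|\Delta_i-\xi_i\|_q\le C_q/(l_i\sqrt i),\qquad i\le n/4. \tag{6}$$
With $\gamma_i=\int_{(i-1)/k}^{i/k}g$ we have $\int\hat g=\sum\gamma_i\Delta_i/\mathbb E\Delta_i$. So $B_n(g)$ is centered, and differs from $\sqrt k\sum\gamma_i(\xi_i-1)$ by $O(1/t)$ in $L^q$. Rosenthal's inequality and Lyapunov's theorem give (i).

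By (6), $w_i/t-(i/k)g(i/k)\to0$ uniformly. Also $w_i=0$ unless $i/k$ is within $1/k$ of the support of $g$. The variable $N(t-\log\tau)$ is binomial with mean $k\tau$ and nondecreasing in $\tau$. Chernoff's bound on a fine finite grid of $J$, including its endpoints, gives (ii). ∎

For a density $g\in C_c$ we have $S_k(g)-\theta=\theta k^{-1/2}B_n(g)+\int\eta(t-\log\tau)\hat g(\tau)\,d\tau$. The lemma therefore gives, uniformly over $\mathcal P(b)$,
$$\big\|\big(|\bar S_k(g)-\theta|-b(t-C)\big)_+\big\|_q\le C_qk^{-1/2}. \tag{7}$$

Let $\mathcal H$ be the space of continuous functions on $(0,\infty)$ that vanish for large $\tau$ and are $O(1+|\log\tau|)$.

**Lemma 5.2.** *Let $m\to\theta_2$, $t\sim\log n$ and $k=ne^{-t}\to\infty$. Let $\mathbb E^0$ refer to the sample with $a\equiv m$. There are statistics $W_n(h)$, linear in $h\in\mathcal H$, which under $\mathbb E^0$ are eventually centered with variance $\|h\|^2$, are bounded in $L^4$, and converge jointly to $W(h)$. They have the following property.*

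*Let $a(s)=m\{1+\alpha h_n(e^{t-s})\}$, where $\alpha=\alpha_n>0$, $\beta=\alpha\sqrt k$ is bounded and $\alpha\sup|h_n|\to0$. Assume that the $h_n$ vanish on a fixed interval $[T,\infty)$, that $|h_n(\tau)|\le C(1+|\log\tau|)$ for $\tau\ge n^{-3}$, and that $h_n\to h\in\mathcal H$ locally uniformly. Then there is $\Lambda>0$, with $\mathbb E^0\Lambda=1$ and $\mathbb E^0\Lambda^2=O(1)$, such that*
$$\mathbb E_a\psi_n=\mathbb E^0[\psi_n\Lambda]+O(n^{-1/2})$$
*for uniformly bounded statistics $\psi_n$. Under $\mathbb E^0$:*

*(i) if $\beta\to1$, then $\log\Lambda=W_n(h)-\|h\|^2/2+o_P(1)$;*

*(ii) if $\beta\to0$, then $\|\Lambda-1-\beta W_n(h)\|_2=o(\beta)$.*

*Proof.* Put $Y_i=X_i^{1/m}$, $H(x)=\int_{-\infty}^xh(e^{-u})\,du$ and $q=H-H'$. Integration by parts gives $\int qe^{-x}dx=0$ and $\int q^2e^{-x}dx=\|h\|^2$. So $W_n(h)=k^{-1/2}\sum_iq(Y_i-t)$ has the stated moments and, by Lyapunov's theorem, the stated limit.

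Write $v=a/m-1$, $V(s)=\int_1^sv(u)\,du/u$ and $s_0=t-\log T$. Under $a$ we have $Y=y(E)$ with $y(s)=se^{V(s)}$. The density of $Y$ relative to the exponential law, at the point $y(s)$, is
$$\exp\{y(s)-s-V(s)\}/(1+v(s)).$$
It equals one for $s<s_0$. For $s_0\le s\le3\log n$ we have $V(s)=o(1)$ uniformly, and
$$|V(s)|+|y(s)-s|\le C\int_{s_0}^s|v|\le\min\{o(1)(s-s_0),\ C\alpha(1+s-s_0)^2\}.$$
In particular $\mathbb P_a(Y>2\log n)=n^{-2+o(1)}$.

Replace the relative density on $(2\log n,\infty)$ by its average, which is $e^{y(s)-s}$ at the point where $y(s)=2\log n$. This changes the law of the sample by $O(n^{-1/2})$ in total variation. Write the modified density as $1+\alpha q_n(y-t)$, and set $\Lambda=\prod_i\{1+\alpha q_n(Y_i-t)\}$.

The bounds above give $|q_n(x)|\le Ce^{x/8}\mathbf 1_{x\ge-\log T}$. Fix $x$ and let $y(s)=t+x$. Then $s-t\to x$, $(y(s)-s)/\alpha\to H(x)$, $V(s)/\alpha\to0$ and $v(s)/\alpha\to H'(x)$. Thus $q_n\to q$ pointwise, and in $L^2(e^{-x}dx)$ by domination. The variables $Q_i=\alpha q_n(Y_i-t)$ are centered, so
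$$\Big\|\sum Q_i-\beta W_n(h)\Big\|_2=o(\beta),\qquad \nu:=n\mathbb E^0Q_1^2=\beta^2(\|h\|^2+o(1)).$$
Now $\mathbb E^0\Lambda^2\le e^\nu$ and $\mathbb E^0(\Lambda-1-\sum Q_i)^2\le e^\nu-1-\nu$, which proves (ii). Since $n\mathbb E^0|Q_1|^j=O(k\alpha^j)\to0$ for $j=3,4$, expanding the logarithm proves (i). ∎

**Lemma 5.3.** *(i) A feasible $\psi$ satisfies $|\psi|\le1$, $\mathbb E\psi=0$, $K_\psi\ge0$ and $\int K_\psi\le1$.*

*(ii) Let $\chi$ be bounded and odd, and put $\bar\chi(y)=\mathbb E\chi(y+Z)$ with $Z$ standard normal. Assume $0\le\bar\chi'\le\bar\chi'(0)=1$. For a density $g\in L^2$, the functional $\chi_g=\|g\|\chi(W(g)/\|g\|)$ has kernel $g$. It is feasible if $\|g\|\sup|\chi|\le1/2$.*

*Proof.* (i) The pairs $(\pm1,0)$ give the first two claims. For a set $A$ of finite measure and small $x>0$, the pairs $(1,-x\mathbf 1_A)$ and $(1-x,x\mathbf 1_A)$ give $\mathbb E_{-x\mathbf 1_A}\psi\le0$ and $\mathbb E_{x\mathbf 1_A}\psi\le x$. Differentiating at $x=0$ gives $0\le\int_AK_\psi\le1$.

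(ii) We have $\mathbb E_f\chi_g=\|g\|\bar\chi(\langle f,g\rangle/\|g\|)$, which identifies the kernel. If $|M|\le1/2$, then $|M+\chi_g|\le1$. If $M>1/2$, then $M+\chi_g>0$, and its mean is at most $M+\langle f,g\rangle_+\le1$. The case $M<-1/2$ is symmetric. ∎

### 5.1 Proof of Theorem 2.1

Set $m=\theta_2-3\delta$. For $t$ such that $b(t)\sim\delta$, consider the two elements of $\mathcal P(b)$
$$\theta^\pm=m\mp b(t),\qquad \eta^\pm(s)=\pm b(s\vee t). \tag{8}$$
For them, $a^\pm(s)=m\mp\{b(t)-b(s\vee t)\}$. Denote by $\Lambda^\pm$ the variables given by Lemma 5.2.

**Part (i).** Take $t=s_n$ and $\alpha=\delta/m$. By (A0), Lemma 5.2(i) applies with $h=0$. The two laws thus merge in total variation, while $|\theta^+-\theta^-|=2\delta$. This gives $R_{n,p}\ge R_{n,1}\ge(1+o(1))\delta$.

**Part (ii), $p>1$.** Take $t=s_n-\log((p-1)/\varepsilon_n)$ and $\alpha=\delta\varepsilon_n/m$. By (5) and the bound $\varepsilon(s)\le C\varepsilon_n$, Lemma 5.2(ii) applies with $h^\pm(\tau)=\mp\log_+(1/\tau)$. Here $\|h^\pm\|^2=2$ and $\beta^2\sim(p-1)\varepsilon_n$.

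Put $\bar\Lambda=(\Lambda^++\Lambda^-)/2$, $U=(\Lambda^+-\Lambda^-)/(2\bar\Lambda)$ and
$$\Gamma(u)=\min_{|z|\le1}\tfrac12\{(1+u)(1+z)^p+(1-u)(1-z)^p\}=1-\frac{p\,u^2}{2(p-1)}+o(u^2).$$
Note that $0\le1-\Gamma(u)\le Cu^2$ on $[-1,1]$. Projecting any estimator on $[\theta^+,\theta^-]$ and averaging its two risks, we get
$$R_{n,p}^p/b(t)^p\ge1-\mathbb E^0[\bar\Lambda(1-\Gamma(U))]-O(n^{-1/2}).$$
Since $\|\bar\Lambda-1\|_2=o(\beta)$, the event $\{\bar\Lambda<1/2\}$ contributes $o(\beta^2)$. On its complement the integrand is at most $C(\bar\Lambda U)^2$, and $\bar\Lambda U/\beta-W_n(h^+)\to0$ in $L^2$. By uniform integrability, the expectation is equivalent to $p\beta^2/(p-1)\sim p\varepsilon_n$. Hence
$$R_{n,p}\ge b(t)(1-\varepsilon_n+o(\varepsilon_n))=b(t+1+o(1)).$$

**Part (ii), $p=1$.** Suppose that $R_{n,1}(\hat\theta_n)\le\delta(1+\kappa'\varepsilon_n)$ along a subsequence, for some real $\kappa'$. By (5) it suffices to prove $\kappa'\ge\kappa$.

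Let $\psi_n$ be the projection of $(\hat\theta_n-m)/\delta$ on $[-2,2]$. This projection can only reduce the loss at the hypotheses below. We use Lemma 5.2 centered at $s_n$. Along a further subsequence, $(\psi_n,(W_n(h))_{h\in\mathcal H})$ converges under $\mathbb E^0$ to some $(\psi_*,W)$ in finite dimensional distributions. Indeed, a diagonal argument handles a countable $L^2$-dense subset of $\mathcal H$, and the isometry property of $W_n$ handles the rest.

Let $(M,f)$ be admissible with $f\in C_c$. Take $\theta=m-\delta M$ and $\eta(s)=\delta\{M+f(e^{s_n-s})\}$, the latter projected on $[-b(s),b(s)]$ for $s\ge s_n$. This pair is in $\mathcal P(b)$, and Lemma 5.2(i) applies with $\alpha=\delta/m$ and $h=f$. As $\Lambda$ is bounded in $L^2$, the risk bound passes to the limit:
$$\mathbb E\big[|M+\psi_*|\,e^{W(f)-\|f\|^2/2}\big]\le1.$$
By density this holds for all admissible pairs. The pairs $(\pm1,0)$ give $|\psi_*|\le1$. By Jensen's inequality, $\psi=\mathbb E[\psi_*\mid W]$ is feasible. Let $K$ be its kernel.

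Next fix $x>0$ and use the hypotheses (8) with $t=s_n-x$. Lemma 5.2(ii), still centered at $s_n$, applies with $\alpha=\delta\varepsilon_n/m$, $\beta\sim\varepsilon_n$ and $h^\pm(\tau)=\mp(x-\log\tau)_+$. The losses divided by $\delta$ are at least $b(s_n-x)/\delta\pm\psi_n$. Averaging the two risks gives
$$1+\kappa'\varepsilon_n\ge1+\varepsilon_nx+\varepsilon_n\mathbb E^0[\psi_nW_n(h^+)]+o(\varepsilon_n).$$
In the limit,
$$\kappa'\ge x-\int K(\tau)(x-\log\tau)_+\,d\tau=x\Big(1-\int K\Big)+\int K(\tau)\min(x,\log\tau)\,d\tau .$$
Let $x\to\infty$. By Lemma 5.3(i) and monotone convergence, $\int K=1$ and $\int K\log\le\kappa'$. Thus $\kappa'\ge\kappa$. ∎

### 5.2 Proof of Proposition 2.2

Let $h(\tau)=\log_+(\pi/\tau)$, so that $\mathbb E|W(h)|=2$. If $\psi$ is feasible and $\int K_\psi=1$, then $\int K_\psi\log\ge\log\pi-\mathbb E[\psi W(h)]$.

The feasible set is convex, bounded and closed in $L^2$, so $\mathbb E[\psi W(h)]$ attains its maximum there. The value $2$ would require $\psi=\operatorname{sign}W(h)$. This functional violates (2) at $M=1/2$, $f=\frac12\mathbf 1_{(0,\pi)}$, where the left side equals $1+\frac12\mathbb E_f\psi>1$. The strict lower bound follows.

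For the upper bound, apply Lemma 5.3(ii) with $\chi=\sqrt{\pi/2}\,\operatorname{sign}$ and $g(\tau)=(4\pi)^{-1}\log_+(4\pi/\tau)$. Then $\|g\|\sup|\chi|=1/2$ and $\int g\log=\log(4\pi)-2$. ∎

### 5.3 Proof of Theorem 3.1

For (i), apply (7) with $k=A/\delta^2$. By (A0), the risk is at most $\delta(1+CA^{-1/2}+o(1))$, and $A$ is arbitrary. We turn to (ii).

#### 5.3.1 The case $p>1$

Let $k=(p-1)\theta_2^2/(\delta^2\varepsilon_n)$, so that $t=s_n-\log((p-1)/\varepsilon_n)$. For a density $g\in C_c$, write $S_k(g)-\theta=b(t)(U+Z)$, where
$$U=\frac1{b(t)}\int\eta(t-\log\tau)\hat g(\tau)\,d\tau,\qquad Z=\frac{\theta B_n(g)}{b(t)\sqrt k}.$$
Uniformly over $\mathcal P(b)$, we have $\mathbb EZ=0$, $\|Z\|_q=O(\sqrt{\varepsilon_n})$ and $(p-1)\mathbb EZ^2\le\varepsilon_n(\|g\|^2+o(1))$.

Let $G$ be the event of Lemma 5.1(ii), with $\zeta$ small. On $G$, by (5),
$$|U|\le\bar U:=1+k^{-1/2}B_n(g)+\varepsilon_n\Big(\int g\log+C\zeta\Big).$$
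On $G$ we also have $|\bar U-1|\le1/4$ and $|U-u|\le1/4$, where the number $u$ is defined like $U$ with $g$ in place of $\hat g$.

On $G\cap\{|Z|\le1/4\}$ it follows that $|U+Z|\le\bar U+Z$ if $u\ge0$, and $|U+Z|\le\bar U-Z$ if $u<0$. On $G\cap\{|Z|>1/4\}$ we have $|U+Z|\le6|Z|$, so this event contributes $o(\varepsilon_n)$ to the $p$-th moment. After projection on $[\theta_1,\theta_2]$, $G^c$ contributes $O(\delta^{-p}e^{-ck})=o(\varepsilon_n)$. A Taylor expansion of $\mathbb E|\bar U\pm Z|^p$ now gives
$$R_{n,p}(\bar S_k(g))\le b(t)\Big[1+\varepsilon_n\Big\{\int g\log+\tfrac12\|g\|^2+C\zeta+o(1)\Big\}\Big].$$
Let $\zeta\to0$. Then let $g$ approach $\log_+(1/\tau)$, for which $\int g\log=-2$ and $\|g\|^2=2$. By (5), $R_{n,p}\le b(t+1+o(1))$.

#### 5.3.2 A regular solution of the Gaussian problem

**Lemma 5.4.** *Let $\kappa'>\kappa$. There are nonnegative nonzero $g_1,\dots,g_{d+2}\in C_c$, and an odd smooth function $\Phi$ with bounded derivatives of all orders, such that $\psi=\Phi((W(g_j))_j)$ and its kernel $K=\sum_j\mathbb E[\partial_j\Phi((W(g_i))_i)]\,g_j$ have the following properties.*

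*(a) $\sup|\Phi|<1$, $\int K=1$ and $\int K\log<\kappa'$.*

*(b) $\Phi$ is nondecreasing in its last two arguments, and $K>0$ on a compact interval $J$ whose interior contains the supports of $g_1,\dots,g_d$.*

*(c) For admissible $(M,f)$, $\mathbb E_f|M+\psi|<1$ unless $|M|=1$ and $\langle f,g_j\rangle=0$ for all $j$.*

*(d) The function $\Psi(x)=\mathbb E\Phi((W(g_j)+x\int g_j)_j)$ satisfies $\Psi'''(0)<0$.*

*Proof.* Choose a feasible $\psi^0$ whose kernel satisfies $\int K^0=1$ and $\int K^0\log<\kappa'$. The feasible set is convex and stable under $\psi(W)\mapsto-\psi(-W)$, which preserves the kernel. So we may assume that $\psi^0$ is odd. Below, $T$ is large and constants do not depend on it.

*Step 1: reduction to finitely many coordinates.* Partition $[1/T,T]$ into intervals $J_1,\dots,J_d$, and take nonzero $g_j\in C_c$ with $0\le g_j\le\mathbf 1_{J_j}$. Write the conditional expectation of $\psi^0$ given $(W(\mathbf 1_{J_j}))_j$ as a function $\phi_0$ of this vector. Convolve $\phi_0$ with independent centered normal laws of variances $|J_j|-\|g_j\|^2>0$. The result $\phi$ is odd and smooth, with bounded derivatives and $|\phi|\le1$. Put $\psi^1=\phi((W(g_j))_{j\le d})$.

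If $(M,f)$ is admissible, so is $(M,\bar f)$ with $\bar f=\sum_j\mathbf 1_{J_j}\langle f,g_j\rangle/|J_j|$, because the interval $[-1-M,1-M]$ contains $0$. Jensen's inequality, applied twice, gives $\mathbb E_f|M+\psi^1|\le\mathbb E_{\bar f}|M+\psi^0|$. Thus $\psi^1$ is feasible.

Since $\mathbb E_f\psi^1=\mathbb E_{\bar f}\psi^0$, its kernel is $K^1=\sum_jg_j|J_j|^{-1}\int_{J_j}K^0$. Choose the partition and the $g_j$ so that $\int_{1/T}^T|K^1-K^0|\le1/T$. We have $\int_0^{1/T}K^0\le T^{-1/2}$, and $\int_T^\infty K^0=o(1/\log T)$ because $K^0\log$ is integrable. So, as $T\to\infty$,
$$0\le1-\int K^1=o(1/\log T),\qquad \int K^1\log\to\int K^0\log. \tag{9}$$

*Step 2: restoring the mass of the kernel.* Take $\chi(z)=\sqrt2\int_0^ze^{-u^2/2}du$. Then $|\chi|<2$ and $\bar\chi'(y)=e^{-y^2/4}$. Put $J=[1/(2T),2T]$.

Let $g_{d+1}\in C_c$ be a density supported in $(0,4T]$, at most $1/T$ everywhere and at least $1/(4T)$ on $J$. Let $g_{d+2}(\tau)=T^{-10}g_0(T^{-10}\tau)$ for a fixed density $g_0\in C_c$. Their norms are $\sigma_1\asymp T^{-1/2}$ and $\sigma_2\asymp T^{-5}$. Define
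$$\psi=\Big(1-\frac2T\Big)\psi^1+\frac1T\chi_{g_{d+1}}+\mu\chi_{g_{d+2}},\qquad \mu=1-\frac1T-\Big(1-\frac2T\Big)\int K^1 .$$
Then $\int K=1$ and $1/T\le\mu=o(1/\log T)$. The last two terms contribute $O(\mu\log T)=o(1)$ to $\int K\log$. With (9), this gives (a) and (b) for large $T$.

*Step 3: strict feasibility.* Let $(M,f)$ be admissible. By symmetry assume $M\ge0$, and put $x=1-M$. The first two terms of $\psi$ form a convex combination of two feasible functionals and of $0$, the latter with weight $1/T$. Hence $\mathbb E_f|M+\psi|\le1-x/T+2\sigma_2$. This proves (c) when $x>2T\sigma_2$.

Now let $x\le2T\sigma_2=O(T^{-4})$. Then $M+\psi>0$, so $\mathbb E_f|M+\psi|-1=\mathbb E_f\psi-x$. Write $f=x-u$ with $0\le u\le2$, and put $y_i=\langle u,g_{d+i}\rangle$ for $i=1,2$.

View $F(f)=\mathbb E_f\psi^1$ as a function on $L^2[1/T,T]$, with norm $\|\cdot\|_T$. It is odd. Since $|\psi^1|\le1$, differentiation of the Gaussian density shows that its third derivative is bounded by an absolute constant. Thus $\|\nabla F(f)-K^1\|_T\le C\|f\|_T^2$. Feasibility gives $F(-u)\le0$, and $\|u\|_T^2\le8Ty_1$. Integrating the gradient from $-u$ to $x-u$ yields
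$$\mathbb E_f\psi^1\le x\int K^1+CT^{3/2}(x^3+xy_1).$$
Next, $x\le\sigma_1$, $y_1\le2$ and $\bar\chi'\ge e^{-1/4}$ on $[-1,1]$. Therefore
$$\mathbb E_f\chi_{g_{d+1}}=\sigma_1\bar\chi\Big(\frac{x-y_1}{\sigma_1}\Big)\le x-e^{-1/4}\min(y_1,\sigma_1)\le x-cT^{-1/2}y_1 .$$
Finally, $z-\bar\chi(z)\ge cz^3/(1+z^2)$ for $z\ge0$, so
$$\mathbb E_f\chi_{g_{d+2}}\le\sigma_2\bar\chi(x/\sigma_2)\le x-cT^8x^3,$$
and the first inequality is strict if $y_2>0$. Add these bounds with their weights, using $\mu\ge1/T$ and $x=O(T^{-4})$. For large $T$,
$$\mathbb E_f\psi-x\le-x^3-cT^{-3/2}y_1,$$
with strict inequality if $y_2>0$. If $x=y_1=y_2=0$, then all $\langle f,g_j\rangle$ vanish. This proves (c).

Taking $u=0$ on all the supports gives $\Psi(x)\le x-x^3$ for small $x>0$. As $\Psi$ is odd and $\Psi'(0)=\int K=1$, (d) follows. ∎

#### 5.3.3 The case $p=1$

Fix $\kappa'>\kappa$, and take $\Phi$ and the $g_j$ from Lemma 5.4. We show that the estimator (3) has risk at most $\delta\{1+\kappa'\varepsilon_n+o(\varepsilon_n)\}$. By (5), this proves the theorem.

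*Calibration.* The error of the normal approximation may be much larger than $\varepsilon_n$, so we impose three moment conditions exactly. For fixed $m\in[\theta_1,\theta_2]$ and $k=m^2/\delta^2$, put
$$\Phi_n(z)=\Phi(z)+\lambda_0+\lambda_1\sin z_1+\lambda_2\cos z_1,\qquad \Psi_n(x)=\mathbb E\,\Phi_n\Big(\big(B_n(g_j)+x\textstyle\int\hat g_j\big)_j\Big).$$
Here $B_n$ and $\hat g_j$ refer to the second subsample. The function $\Psi_n$ does not depend on $(\theta,\eta)$. Choose the $\lambda_i$ so that
$$\Psi_n(0)=0,\qquad\Psi_n'(0)=1,\qquad\Psi_n''(0)=0. \tag{10}$$

To see that this is possible, let $m$ follow any sequence in $[\theta_1,\theta_2]$. By Lemma 5.1(i), the expectations corresponding to $\Phi$, $1$, $\sin z_1$ and $\cos z_1$ converge locally uniformly in $x$, together with all their derivatives. The limits are $\Psi(x)$, $1$, and nonzero multiples of $\sin(x\int g_1)$ and $\cos(x\int g_1)$. The first limit satisfies (10), and the other three have a nonzero Wronskian.

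So for large $n$ the linear system (10) has a unique solution. It is continuous in $m$ and tends to zero uniformly in $m$. In particular, $\sup|\Phi_n|\le1-c$. By (10), property (d) and Taylor's formula, there is $x_0>0$ such that for large $n$
$$\Psi_n(x)\le x+C(-x)_+^3\quad\text{and}\quad\Psi_n(x)\ge x-Cx_+^3\qquad(|x|\le x_0). \tag{11}$$

*The pilot.* Put $M=(m-\theta)/\delta$. For the first subsample, $t=s_n-3\log(1/\varepsilon_n)+O(1)$. By (5) and (7),
$$\|(|M|-1)_+\|_4=O(\varepsilon_n\log(1/\varepsilon_n)).$$
The loss divided by $\delta$ is $|M+\Phi_n(Z)|\le|M|+1$. The event $\{|M|>1+\sqrt{\varepsilon_n}\}$ therefore contributes $O(\varepsilon_n^2\log^4(1/\varepsilon_n))=o(\varepsilon_n)$ to its expectation.

The subsamples are independent. It thus remains to prove
$$\mathbb E|M_n+\Phi_n(Z)|\le1+\kappa'\varepsilon_n+o(\varepsilon_n) \tag{12}$$
along arbitrary deterministic sequences $m_n\in[\theta_1,\theta_2]$ and $(\theta_n,\eta_n)\in\mathcal P(b)$ for which $M_n=(m_n-\theta_n)/\delta$ satisfies $|M_n|\le1+\sqrt{\varepsilon_n}$. We may pass to subsequences.

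*The limit pair.* For the second subsample, $t=s_n+2\log(\theta_2/m_n)+o(1)\ge s_n+o(1)$. Put
$$u_n(\tau)=\eta_n(t-\log\tau)/\delta-1,\qquad x_n=1-M_n,\qquad f_n=x_n+u_n .$$
By Lemma 5.1 and the choice of $k$,
$$Z_j=B_n(g_j)+\int f_n\hat g_j .$$
Let $J'\supset J$ be a compact interval of $(0,\infty)$ whose interior contains all the supports. By (5), uniformly on $J'$,
$$u_n(\tau)\le\varepsilon_n(\log\tau+o(1)),\qquad|M_n+f_n(\tau)|\le1+o(1). \tag{13}$$
Along a subsequence, $M_n\to M$ and $f_n\mathbf 1_{J'}\to f$ weakly in $L^2$, where $(M,f)$ is admissible. By Lemma 5.1, $Z$ converges in law to $(W(g_j)+\langle f,g_j\rangle)_j$. The left side of (12) therefore tends to $\mathbb E_f|M+\psi|$. If this limit is less than one, (12) holds.

*The boundary case.* By (c), the only remaining case is $|M|=1$ and $\langle f,g_j\rangle=0$ for all $j$. Suppose $M=1$. Then eventually $M_n+\Phi_n>0$, and the left side of (12) equals $M_n+\mathbb E\Phi_n(Z)$.

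Let $G$ be the event that $\sup|\hat g_j-g_j|\le1$ for all $j$, that $\hat g_1,\dots,\hat g_d$ vanish outside $J$, and that $\hat g_{d+1},\hat g_{d+2}$ vanish outside $J'$. By Lemma 5.1(ii) and (A2),
$$\mathbb P(G^c)\le Ce^{-c/\delta^2}=o(\varepsilon_n).$$
Let $A_j$ be the average of $\partial_j\Phi_n$ over the segment from $(B_n(g_i)+x_n\int\hat g_i)_i$ to $Z$. Then
$$\mathbb E\Phi_n(Z)=\Psi_n(x_n)+\int_{J'}u_nK_n+o(\varepsilon_n),\qquad K_n(\tau)=\mathbb E\Big[\mathbf 1_G\sum_jA_j\hat g_j(\tau)\Big].$$
Both ends of the segment equal $(B_n(g_i))_i+o_P(1)$, and the $A_j$ are bounded. By Lemma 5.1, $K_n\to K$ uniformly.

Property (b) now shows that $K_n\ge0$ for large $n$. On $J$ this follows from uniform convergence. Outside $J$ only the last two indices contribute, and for them $A_j\ge0$ and $\hat g_j\ge0$. Consequently (13) gives
$$\int_{J'} u_nK_n\le\varepsilon_n\Big(\int K\log+o(1)\Big).$$
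Since $x_n\to0$ and $x_n\ge-\sqrt{\varepsilon_n}$, (11) gives $M_n+\Psi_n(x_n)\le1+C\varepsilon_n^{3/2}$. Together with (a), this proves (12).

If $M=-1$, the left side of (12) is $-M_n-\mathbb E\Phi_n(Z)$. Redefine $x_n=-1-M_n\le\sqrt{\varepsilon_n}$ and $u_n=f_n-x_n$. The first bound in (13) then holds for $-u_n$, and the same argument applies with the second inequality in (11). ∎

### 5.4 Proofs of Corollary 3.2 and Proposition 3.3

The sequence $R_{n,p}$ is positive, nonincreasing and tends to zero. The increments of $s_n-c_{n,p}$ tend to zero. Applying (4) at $n=N_p(r)$ and at $n-1$ gives $s_n-c_{n,p}=s+o(1)$. Hence $\delta\sim r$ and $\varepsilon_n\sim|b'(s)|/r$. The corollary follows from $n=\theta_2^2e^{s_n}/\delta^2$.

If the first claim of the proposition failed, we would have $R_{n,1}(\hat\theta_n^{\rm ker})\le\delta(1+\kappa'\varepsilon_n)$ along a subsequence, for some finite $\kappa'$. By Section 5.1, the limit $\psi_*$ would satisfy $|\psi_*|\le1$. It would also be nonconstant, since $\int K=1$.

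Under $\mathbb E^0$ we have $D_i=m\Delta_i/(il_i)$. By (6) and Lyapunov's theorem, $\sqrt k(\hat\theta_n^{\rm ker}-\mu_n)$ has a nondegenerate normal limit for suitable constants $\mu_n$. If $\delta\sqrt k\to\infty$ along a further subsequence, then $\psi_*$ is constant. If $\delta\sqrt k$ is bounded, then $|\psi_n|=2$ with probability bounded away from zero, so $\mathbb P(|\psi_*|=2)>0$. Either case is a contradiction.

The second claim follows from (4), (5) and $s_n-s_{\lfloor n/A\rfloor}=O(1)$. ∎

### 5.5 Proof of Theorem 4.1

Since $s\varepsilon(s)$ is bounded and $\int^\infty\varepsilon=\infty$, the index of regular variation of $\varepsilon$ is $-1$. Thus $\log(1/\varepsilon_n)\sim\log\log n$, and $\delta\varepsilon_n\ge(\log n)^{-C}$.

By Chernoff's bound for $N(s)$, we have $|E_{(j)}-l_j|\le r_n/\sqrt j$ for all $j=k,2k$ with $k$ in the grid, outside an event of probability at most $Ce^{-cr_n^2}\log n$. This probability is smaller than any power of $1/\log n$. Off this event, the ratio of $\log(E_{(k)}/E_{(2k)})$ to $\log(l_k/l_{2k})$ differs from one by at most
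$$\frac{1+2^{-1/2}+o(1)}{\log2}\,\frac{r_n}{\sqrt k}\le\frac{5r_n}{2\sqrt k}.$$
Hence $I_k$ contains the average $\bar a_k$ of $a$ over $[E_{(2k)},E_{(k)}]$ with respect to $ds/s$. Moreover $|\bar a_k-\theta|\le b(l_k-1)$ and $|I_k|\le Cr_n/\sqrt k$.

After the projection on $I_k$, the current point is within $b(l_k-1)+Cr_n/\sqrt k$ of $\theta$. A later projection on $I_j$, $j<k$, moves it towards $\bar a_j$ without passing it, and $|\bar a_j-\theta|\le b(l_k-1)$. So the bound persists to the end. Choose $k\asymp r_n^2/(\delta\varepsilon_n)^2$ in the grid. By (5),
$$R_{n,p}(\hat\theta_n^{\rm ad})\le b(l_k-1)+C\delta\varepsilon_n\le b(l_k-C'),\qquad l_k=s_n-2\log(r_n/\varepsilon_n)+O(1).$$
This proves the upper bound.

The converse is a constrained risk argument in the manner of Brown and Low [1996]. Take $m$ and $\psi_n$ as in Section 5.1, and $(\theta^+,\eta^+)$ from (8) with $t=s_n-2\log(1/\varepsilon_n)$. Lemma 5.2 applies with $\alpha=\delta\varepsilon_n/m$ and $\beta\to1$.

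The law with $a\equiv m$ belongs to every class, so $\mathbb E^0\psi_n^2\le2\mathbb E^0|\psi_n|$ is smaller than any power of $1/\log n$. By the Cauchy–Schwarz inequality, $\mathbb E^0[|\psi_n|\Lambda^+]=o(\varepsilon_n)$. The mean absolute error at $(\theta^+,\eta^+)$ is therefore at least $b(t)-o(\delta\varepsilon_n)=b(t+o(1))$. ∎
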